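# On the Capacity of Arbitrarily Long MIMO Multi-Hop Channels under Block Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ single-antenna sources that reach an $n$-antenna destination through $L$ clusters of $k\ge n$ non-cooperating single-antenna relays. Every cluster has power $P$, the hops are Rayleigh fading with coherence time $T$, and only the destination is given the channel state. The known schemes for this channel need $k$ or $P$ to grow with $L$ in order to deliver a sum rate linear in $n$. We prove that under slow fading neither has to grow: for $P\ge1$ and $T\ge2n^5$, clusters of $n^2$ relays suffice for every $L$. Conversely, no relaying strategy exceeds the capacity of one non-coherent $k\times k$ hop by more than $5kP/L$. For $n=k$ we determine the capacity to first order in two limits. For fixed $k,T$ and $P\to\infty$ it is
$$\max_{1\le M\le\min\{k,T\}}\tfrac MT\big[(T-M)\log P+k\log^+(P/L)\big]+o(\log P),$$
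uniformly in $L$. For fixed $T,P$ and $k\to\infty$ it is $(T/2+o(1))\log k$, uniformly in $L\ge k$.

## I. Introduction

We consider communication over a long chain of relay clusters. The antennas of a cluster cannot exchange their observations and are not told the fading coefficients. A single relay sees one noisy mixture of all data streams and cannot decode them. It is therefore customary to forward the signals without regenerating them, and to accept that noise accumulates along the chain.

The price of this accumulation has been studied for two resources, the transmit power $P$ and the cluster size $k$. Borade, Zheng and Gallager [1] showed that amplify-and-forward keeps all spatial degrees of freedom if the number $L$ of clusters is $o(\log P)$. Wagner and Wittneben [2] identified the relays as a second resource. They found that amplify-and-forward sustains a rate linear in the number $n$ of sources when $k$ grows like $nL$, with $P$ increased so as to hold the destination SNR constant. In reference [3] they reduced the cluster size to order $n$ by quantization and Slepian-Wolf compression, with $P$ linear in $L$. Kolte, Özgür and El Gamal [4] approached the cut-set bound for $n=k$ to within $k\log(L+1)+k$. In all these results $kP$ has to grow at least linearly in $L$. Computation alignment [5] removes the dependence on $L$, but it requires the relays to know the fading coefficients of the network.

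In this paper we admit all relaying strategies and ask whether resources must grow with $L$ at all. The answer depends on the coherence time $T$.

If $T\ge2n^5$, then unit power and $n^2$ relays per cluster carry a rate linear in $n$ over any distance. If instead $T\log(2+P\sqrt k)=o(n)$, then every strategy with a rate linear in $n$ needs $kP=\Omega(nL)$. When $k$ and $P$ may be polynomial in $n$, the coherence time needed for chains of arbitrary length is of order $n/\log n$.

Another contribution is the first-order capacity for $n=k$, when either of the two resources grows and $T$ is fixed. At high power we obtain the degrees of freedom for every joint growth of $L$ and $P$. For many relays and $L\ge k$ we obtain $(T/2)\log k$. In both limits, assuming $T\ge2$ in the first, an arbitrarily long chain of non-cooperating relays is asymptotically as good as a single $k\times k$ link with fully cooperating antennas and no channel knowledge.

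The coding theorems rest on regenerating different packets at different places. Collecting the quantized observations of a cluster at one node for joint decoding, as in reference [6], is too slow for the whole traffic. However, each packet needs it only once in many hops, so every hop can serve a small share of the packets. Between two regenerations we use noisy network coding [7] with the coarse quantization of [4], the subspace signals of Zheng and Tse [8], or a nonlinear scheme that stores data in the covariance of the received signal. The last of these extends energy-based signaling over one hop [9]. The converse uses an information bottleneck argument of the kind known for relays that are ignorant of the codebook [10]. Our relays know all codebooks, and the unknown fading takes over the role of the unknown code.

## II. Notation

The superscript $^H$ denotes conjugate transposition and $\mathsf E$ denotes expectation. $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Logarithms are natural, $x^+=\max\{x,0\}$ and $\log^+x=(\log x)^+$. The symbols $\mathcal O,\Omega,\Theta,o$ have their usual meaning. No implied constant depends on $L$.

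*Rounding* maps a complex number to a nearest point of $\mathbb Z[i]$. *Clipping* projects its real and imaginary parts onto $[-P,P]$.

## III. Transmission Protocol & System Model

Cluster $0$ consists of $n$ sources with independent messages. Clusters $1,\dots,L$, where $L\ge1$, contain $k\ge n$ relays each. Cluster $L+1$ is the destination, which has $n$ antennas. As in [2], a cluster hears only its predecessor. During a fading block of $T$ channel uses,
$$\mathbf Y_l=\mathbf H_l\mathbf X_{l-1}+\mathbf Z_l,\qquad l=1,\dots,L+1 .$$
The matrices $\mathbf X_{l-1}$ and $\mathbf Y_l$ have one row per antenna and $T$ columns. The entries of $\mathbf H_l$ and $\mathbf Z_l$ are i.i.d. $\mathcal{CN}(0,1)$, independent across hops and blocks.

A code uses $N$ blocks on each hop, and the hops are operated one after another. Each relay maps its own $NT$ received samples to $NT$ transmit samples by an arbitrary, possibly randomized, rule. The expected power, averaged over time, is at most $P/n$ per source and $P/k$ per relay. The destination knows the collection $\mathcal H$ of all channel matrices. The other nodes are given no channel state, but they may spend channel uses on estimating it.

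## IV. Ergodic Capacity & Non-Coherent Capacity

We denote by $C_L$ the supremum of the sum rates achievable as $N\to\infty$, in nats per channel use of one hop. The pre-log factor due to scheduling the hops is thus omitted. The last hop gives $C_L\le n\log(1+P)$. The rate available at every distance is
$$C_\infty\triangleq\inf_{L\ge1}C_L .$$

Our point of comparison is the capacity of one $k\times k$ hop without channel knowledge at either end,
$$C_{\rm nc}\triangleq\frac1T\sup_{\mathsf E\|\mathbf X\|_F^2\le TP}I(\mathbf X;\mathbf H\mathbf X+\mathbf Z).$$
It is concave in $P$. For $T\ge2$ its pre-log at high power is $M^*(1-M^*/T)$, where $M^*=\min\{k,\lfloor T/2\rfloor\}$ [8].

## V. Preliminaries From Information Theory

### A. Noisy Network Coding

Take a memoryless network with one decoder $d$. Fix independent inputs $X_j$ and test channels $Y_j\to\hat Y_j$ at the other nodes, and write $X$ for all inputs. By [7, Theorem 1], rates $R_j$ (zero for relays) are achievable if
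$$\sum_{j\in\mathcal S}R_j<I(X_{\mathcal S};\hat Y_{\mathcal S^c},Y_d\mid X_{\mathcal S^c})-I(Y_{\mathcal S};\hat Y_{\mathcal S}\mid X,\hat Y_{\mathcal S^c},Y_d)\tag{1}$$
for every non-empty set $\mathcal S$ of nodes with $d\notin\mathcal S$. We use the theorem for continuous alphabets and fading, as in [4].

In our applications $Y_d$ contains side information $\Xi$ such that different nodes have independent observations given $(X,\Xi)$. The test channel of node $j$ adds white Gaussian noise of variance $q_j$. The subtracted term in (1), which we call the penalty, is then at most
$$\sum_{j\in\mathcal S}\mathsf E\|Y_j-m_j(X,\Xi)\|_F^2/q_j\tag{2}$$
for any functions $m_j$.

### B. Strong Data Processing

Let $S,Y$ be jointly circularly symmetric Gaussian vectors whose canonical correlations are at most $\rho$. If $S\to Y\to V$ is a Markov chain, then
$$I(S;V)\le\rho^2I(Y;V).\tag{3}$$
The scalar case is in [11]. For the vector case, whiten $Y\in\mathbb C^d$. Then $S$ is a degraded version of $\rho Y+\sqrt{1-\rho^2}Z$, with $Z$ standard Gaussian. The conditional entropy power inequality gives $I(S;V)\le-d\log(\rho^2e^{-I(Y;V)/d}+1-\rho^2)$, and Jensen's inequality gives (3).

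### C. Digital Links & Outer Codes

A *digital link* connects one antenna to one antenna of the next cluster, while the rest of the transmitting cluster is silent. It needs no channel knowledge. For some absolute constant $c_0>0$ it supports rate $c_0$ at unit power. If $T\ge2$, it supports rate $c_0\log(1+P)$ at any power $P\ge1$. To see this, use independent inputs in single channel uses or in pairs of them. Mutual information is superadditive over independent inputs, and a pair has positive pre-log [8].

By the Gilbert-Varshamov bound, an alphabet $\mathcal A$ admits *outer codes* of relative distance $\delta$ and rate at least $(1-\delta)\log|\mathcal A|-\log2$. Such codes are reliable if the symbols are corrupted independently with probabilities bounded by a constant below $\delta/2$.

## VI. Capacity Scaling

We state the large-array results first.

**Theorem 1.** *There are absolute constants $c,c_1>0$ such that the following hold for every $L$.*

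*(a) If $P\ge1$, $k\ge n\lceil n/P\rceil$ and $T\ge2n^5$, then $C_L\ge cn$.*

*(b) If $2\le T\le n$, $k\ge c_1T^3$ and $P\ge c_1T^{12}$, then $C_L\ge cT\log P$.*

**Theorem 2.** *For all parameters, and even if the antennas within each cluster cooperate,*
$$C_L\le C_{\rm nc}+\frac{5kP}{L},\qquad C_{\rm nc}\le T\big(\log(2+P\sqrt k)+4\big).$$

Theorem 1(a) gives $C_L=\Theta(n)$ with $P=1$ and $k=n^2$, however long the chain is. Theorem 1(b) and Theorem 2 locate the coherence time at which resources can become independent of $L$. For $2\le T\le n$, some $k$ and $P$ of polynomial growth in $n$ give $C_\infty=\Omega(n)$ if and only if $T=\Omega(n/\log n)$.

The next two theorems give exact leading terms.

**Theorem 3.** *Fix $n=k$ and $T$. As $P\to\infty$, uniformly in $L\ge1$,*
$$C_L=\max_{M\in\{1,\dots,\min\{k,T\}\}}\frac MT\Big[(T-M)\log P+k\log^+\frac PL\Big]+o(\log P).$$

**Theorem 4.** *Fix $T\ge1$ and $P>0$, and let $n=k\to\infty$. Then $C_\infty=(T/2+o(1))\log k$. The same expansion holds for $C_L$, uniformly in $L\ge k$.*

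In particular $C_\infty/C_{\rm nc}\to1$ in the limit of Theorem 4, and also in that of Theorem 3 when $T\ge2$. The schemes for Theorems 1 and 4 do not use the destination's channel knowledge.

In Theorem 3, $M$ is the rank of the transmitted blocks. Their row space has $M(T-M)$ complex parameters, which the network can regenerate. The other $kM$ parameters can be read only by the destination, and they collect the noise of all hops.

For example, let $k=T=4$ and $L=P^\lambda$. The best rank is $4$ for $\lambda\le1/4$, it is $3$ for $1/4\le\lambda\le3/4$, and it is $2$ beyond. At $\lambda=1/2$ there are $9/4$ degrees of freedom, whereas full-rank signaling gives $2$ and regeneration alone gives $1$.

## VII. Asymptotic Analysis

This section proves the four theorems. We begin with the scheduling argument that all coding schemes share. Two technical lemmas are deferred to the Appendix.

Fix integers $1\le s<B$ and an offset $j\in\{1,\dots,B\}$. For every $l\equiv j\pmod B$ with $1\le l\le L-s$, call the $s$ hops from cluster $l$ to cluster $l+s$ a *station*. The remaining hops form *stretches* of between $1$ and $2B$ hops. The first and the last hop of the network belong to stretches.

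**Lemma 1.** *Suppose that, for each offset, $NK$ nats can be delivered reliably as $N\to\infty$. Suppose that this takes at most $Nt_0$ channel uses and total expected energy $Ne_0$ on each hop of a stretch, and at most $Nt_1$ and $Ne_1$ on each hop of a station. Then*
$$C_L\ge\frac{K}{\max\{t_0+st_1/B,\ (e_0+se_1/B)/P\}}.$$

**Proof.** Run the $B$ codes in disjoint blocks with independent messages. A given hop lies in a station for at most $s$ offsets. It therefore needs at most $N(Bt_0+st_1)$ channel uses and energy $N(Be_0+se_1)$ for $NBK$ nats. Pad all hops with silence to a common length at which the total power is at most $P$. Time sharing over cyclic relabelings of the antennas distributes this power equally within each cluster. $\blacksquare$

Since $N\to\infty$ at fixed $L$, we may treat the finitely many digital links as error-free. When $s=2$, one relay in the middle cluster of each station serves as its *hub*. It receives digital data from the preceding cluster and sends digital data to the following one. All costs below are per block.

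**Proof of Theorem 1.**

**Case (a):** Put $g=\lceil n/P\rceil$ and switch off surplus relays, so that $k=ng\le n^2$. Let $s=2$, $B=n+2$ and $T'=T-k\ge T/2$.

We turn every hop of a stretch into a channel with $k$ inputs and $k$ outputs. It consists of groups of $m$ transmitters and $m$ receivers, each group working at total power $Q$.

- A hop between two relay clusters is a single group with $m=k$ and $Q=480B$.
- The first and the last hop of the network consist of $g$ groups with $m=n$ and $Q=480$, which use separate blocks. Every relay belongs to one group. Every source or destination antenna serves in all groups, so that a source acts as $g$ virtual sources.

Transmitter $i$ of a group sends the pilot $\sqrt Q$ in channel use $i$. The last $T'$ channel uses carry i.i.d. $\mathcal{CN}(0,Q/m)$ inputs. The receivers round their pilot observations. The list $\Xi$ of all rounded pilots of the stretch is passed over digital links to the decoder, which is the next hub or the destination. For a channel coefficient $h$, the estimate $\hat h=\mathsf E[h\mid\Xi]$ satisfies
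$$\mathsf E|h-\hat h|^2\le(1+2^{-1/2})^2/Q\le3/Q,\qquad\mathsf E|\hat h|^2\ge1/2 .$$

The relays inside the stretch use noisy network coding with $q_j=Q$, where $Q$ belongs to their incoming hop. The receivers at the end of the stretch quantize their data samples to $\sqrt Q\,\mathbb Z[i]$ by unbiased randomized rounding. These values are given to the decoder and, together with $\Xi$, form $Y_d$. In either case a quantized sample $\hat y_j$ is the received sample plus an error of variance at most $Q$. Given the received samples, these errors are independent and have mean zero.

Fix a set $\mathcal S$ in (1). Let $x$ be a data symbol of a transmitter $i\in\mathcal S$, and suppose that $r\ge1$ receivers of its group lie outside $\mathcal S$. Summing over them, form $v=\sum_j\hat h_{ji}^*\hat y_j$. Since $\mathsf E|\hat h h|^2\le\mathsf E|h|^4=2$, we have
$$\mathsf E[vx^*]\ge\frac{rQ}{2m},\qquad\mathsf E|v|^2\le\frac{2r^2Q}{m}+r(2Q+1)\le5rQ .$$
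The squared correlation of $v$ and $x$ is thus at least $r/(20m)$. As $x$ is Gaussian, also $I(x;v)\ge r/(20m)$. The inputs are independent, so the first term of (1) is at least the sum of these bounds.

A group with $u$ transmitters and $u'$ receivers in $\mathcal S$ therefore contributes at least
$$\frac{T'u(m-u')}{20m}\ge\frac{T'(u-u')^+}{20}.$$
Let $u_l$ count the members of $\mathcal S$ in layer $l$ of the stretch, and let $u^*=\max_lu_l$. The last layer belongs to the decoder, so its count is zero. Hence the first term of (1) is at least $T'\sum_l(u_l-u_{l+1})^+/20\ge T'u^*/20$.

In (2) we predict each sample from the estimated coefficients. The mean squared error is at most $4$, so the penalty is at most
$$4T'u^*\Big(\frac1{480}+\frac{2B}{480B}\Big)=\frac{T'u^*}{40}.$$
Each of the $k$ inputs of the stretch can thus send at any rate below $T'/40$. A hub decodes these $k$ messages and hands one to each relay of the next cluster. We may take $K=ngT/100$.

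It remains to count the costs. The entropy of $\Xi$ is $\mathcal O(Bk^2\log(2n))=\mathcal O(gT)$, because $k^2\le n^3g$ and $T\ge2n^5$. A quantized data sample has entropy $\mathcal O(1)$. We run all digital links at unit power. Since $n\le Pg$,
$$t_0=\mathcal O(gT),\qquad e_0=\mathcal O(BT+gT)=\mathcal O(PgT),\qquad t_1,e_1=\mathcal O(kT)=\mathcal O(BgT).$$
Lemma 1 gives $C_L=\Omega(n)$.

**Case (b):** Let $s=2$, $B=T+1$ and $M=\lfloor T/2\rfloor$. At the start of a stretch, $M$ antennas send the rows of $\sqrt{P/T}\,[\mathbf I_M,\mathbf D]$. The entries of the $M\times(T-M)$ matrix $\mathbf D$ lie in $P^{-1/4}\mathbb Z[i]$ and have modulus at most one. The relays amplify and forward with gain $k^{-1/2}$, so that $e_0\le MP+2BT\le TP$.

At the end of the stretch, $T$ antennas clip and round their samples and give them to the decoder. Unless clipping is active, it obtains
$$[\mathbf Y',\mathbf Y'']=\sqrt{P/T}\,\mathbf G[\mathbf I_M,\mathbf D]+[\mathbf N',\mathbf N''],$$
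where $\mathbf G$ is the effective channel. If $\mathbf Y'$ has full column rank, its pseudo-inverse satisfies
$$(\mathbf Y')^\dagger\mathbf Y''-\mathbf D=(\mathbf Y')^\dagger(\mathbf N''-\mathbf N'\mathbf D).\tag{4}$$

Let $\mathbf W_b$ be the $M\times M$ Gram matrix of the effective channel after $b$ amplifications, with $\mathbf W_0=\mathbf I$. Given $\mathbf W_b$, the matrix $\mathbf W_{b+1}$ is the sample covariance of $k$ independent $\mathcal{CN}(0,\mathbf W_b)$ vectors. The sequence is therefore a martingale, and
$$\mathsf E\|\mathbf W_{b+1}-\mathbf W_b\|_F^2=\mathsf E(\operatorname{Tr}\mathbf W_b)^2/k\le M\,\mathsf E\|\mathbf W_b\|_F^2/k.$$
For $b\le2B$ this gives $\mathsf E\|\mathbf W_b-\mathbf I\|_F^2\le M((1+M/k)^b-1)=\mathcal O(1/c_1)$.

The matrix $\mathbf G$ is distributed as $\mathbf Z\mathbf W_b^{1/2}$, with $\mathbf Z$ standard Gaussian of size $T\times M$. Here $\mathsf E\operatorname{Tr}(\mathbf Z^H\mathbf Z)^{-1}=M/(T-M)\le1$. The accumulated noise has expected squared Frobenius norm at most $2BT^2$. For large $c_1$, Markov's inequality shows that the following hold together with probability at least $0.96$, on an event that does not depend on $\mathbf D$:

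- the singular values of $\mathbf G$ lie in $[1/15,10T]$;
- the noise, including rounding, has norm $\mathcal O(T^{3/2})$.

On this event clipping is inactive, and (4) has norm $\mathcal O(T^3/\sqrt P)<P^{-1/4}/2$. Hence $\mathbf D$ is recovered.

We protect each row by its own outer code of relative distance $1/10$, which every hub decodes. This yields $K=\Omega(T^2\log P)$. With digital links at power $P$ we have $t_0=T$, $t_1=\mathcal O(T^2)$ and $e_1=\mathcal O(T^2P)$. Lemma 1 completes the proof. $\blacksquare$

The converse rests on the following lemma. It says that a precise description of a Gaussian signal, made from a noisy observation, must also describe the noise.

**Lemma 2.** *Let $S\sim\mathcal{CN}(0,\mathbf K)$ and $Y=S+Z$, with independent standard Gaussian noise $Z$. If $S\to Y\to V$ is a Markov chain, then for every $\theta>0$*
$$I(S;V)\le\log\det(\mathbf I+\theta\mathbf K)+\theta^{-1}I(Y;V\mid S).$$

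**Proof.** Let $\tilde S=\sqrt\theta S+Z'$, with new standard Gaussian noise $Z'$. Then $I(S;V)\le\log\det(\mathbf I+\theta\mathbf K)+I(S;V\mid\tilde S)$. Given $\tilde S$, the vector $S$ is Gaussian with covariance at most $\theta^{-1}\mathbf I$. Its squared canonical correlations with $Y$ are at most $1/(1+\theta)$. By (3),
$$(1+\theta)I(S;V\mid\tilde S)\le I(Y;V\mid\tilde S)=I(S;V\mid\tilde S)+I(Y;V\mid S).\qquad\blacksquare$$

**Proof of Theorem 2.** The bound on $C_{\rm nc}$ is Lemma 3(a) of the Appendix. For the other bound, fix a code and let the signals comprise all $N$ blocks. Define
$$J_l=\frac1{NT}I(\mathbf X_l;\mathbf Y_{L+1}\mid\mathcal H),\qquad0\le l\le L .$$
By Fano's inequality it suffices to bound $J_0$. We have $J_L\le k\log(1+P)$. Given $\mathcal H$, the signals form a Markov chain along the network. Hence
$$I(\mathbf Y_l;\mathbf Y_{L+1}\mid\mathbf X_{l-1},\mathcal H)\le NT(J_l-J_{l-1}),\qquad1\le l\le L.\tag{5}$$

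Fix $l$, and let $V$ consist of $\mathbf Y_{L+1}$ and the channel matrices of hops $l+1,\dots,L+1$. Blockwise, put $\boldsymbol\Sigma=\mathbf X_{l-1}^H\mathbf X_{l-1}$ and $\mathbf S=\mathbf H_l\mathbf X_{l-1}$. Because the relays are given no channel state,
$$(\mathbf X_{l-1},\mathbf H_1,\dots,\mathbf H_l)\to(\boldsymbol\Sigma,\mathbf S)\to\mathbf Y_l\to V$$
is a Markov chain. Moreover, the later channel matrices are independent of its first three members. The left side of (5) therefore equals $I(\mathbf Y_l;V\mid\mathbf S,\boldsymbol\Sigma)$, and
$$NTJ_{l-1}\le I(\boldsymbol\Sigma,\mathbf S;V)\le I(\boldsymbol\Sigma;\mathbf Y_l)+I(\mathbf S;V\mid\boldsymbol\Sigma).$$

The matrices of hop $l$ are independent of $\mathbf X_{l-1}$. Given $\boldsymbol\Sigma$, the rows of $\mathbf S$ are thus independent and Gaussian, with covariance $\boldsymbol\Sigma_b$ in block $b$, whatever the code is. Lemma 2 and the memorylessness of the hop give
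$$J_{l-1}\le\frac1{NT}\sum_{b=1}^N\Big[I(\boldsymbol\Sigma_b;\mathbf Y_{l,b})+k\,\mathsf E\log\det(\mathbf I+\theta\boldsymbol\Sigma_b)\Big]+\frac{J_l-J_{l-1}}\theta.\tag{6}$$

The first term on the right is at most $C_{\rm nc}+kP\theta$. Put $x_l=(J_l-C_{\rm nc})/(4kP)$. This sequence is non-decreasing and at most $1/4$, and we may assume $x_0>0$. Optimizing over $\theta$ yields $x_l\ge x_{l-1}+x_{l-1}^2$. Consequently
$$\frac1{x_{l-1}}-\frac1{x_l}\ge\frac1{1+x_{l-1}}\ge\frac45 .$$
Summing over $l$ gives $x_0\le5/(4L)$, as claimed. $\blacksquare$

**Proof of Theorem 3.** Implied constants may depend on $k$ and $T$. Put $m=\min\{k,T\}$ and
$$\psi(x)=\max_{1\le M\le m}M\big[(T-M)x+k(x-\log L)^+\big],\qquad x\ge0 .$$
This function is non-decreasing. Its slope is at most $kT$, because $(T-M)(k-M)\ge0$.

**Converse:** Choose $l$ with $J_l-J_{l-1}\le k\log(1+P)/L$, and take $\theta=\log(1+P)/L$. The last term of (6) is then at most $k$.

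Lemma 3(b) assigns integers $x_1\ge\dots\ge x_T\ge0$ to each $\boldsymbol\Sigma_b$. Up to terms whose average over the blocks is $\mathcal O(\log\log P)$, it bounds the bracket in (6) by the expectation of
$$\sum_{i=1}^m\big[(T+1-2i)x_i+k(x_i-\log L)^+\big].$$
For fixed $x_1$ this is a convex function on the simplex $x_1\ge x_2\ge\dots\ge x_m\ge0$. At a vertex, $M$ coordinates equal $x_1$ and the others vanish. The sum is therefore at most
$$\psi(x_1)\le\psi(\log P)+kTe^{x_1}/P.$$
Since $e^{x_1}\le1+\operatorname{Tr}\boldsymbol\Sigma_b$, the power constraint gives $TC_L\le\psi(\log P)+\mathcal O(\log\log P)$.

**Achievability:** For $T=1$, the bound $C_L\ge k\log(P/L)-\mathcal O(1)$ follows from [4, Corollary 1]. Let $T\ge2$, and let $M$ attain $\psi(\log P)$. Fix $s=2$, a large $B$ and a small $\eta>0$.

In the stretches the relays amplify with gain $k^{-1/2}$. A stretch is then a channel $\mathbf X\mapsto\mathbf G\mathbf X+\mathbf N$, where the law of $(\mathbf G,\mathbf N)$ depends only on its length. The hub collects all $k$ rows of the output, clipped and rounded. Let $\mathbf Z'$ be the standard Gaussian noise of the test channels below. Call a block *good* if $\mathbf G,\mathbf G^{-1},\mathbf N,\mathbf Z'$ all have norm at most $\kappa_0$. We choose $\kappa_0$, independently of $P$, so that this has probability at least $1-\eta$.

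Let $\kappa\ge1$ be a sufficiently large constant, depending on $\kappa_0$. The sources send entries of $\kappa\mathbb Z[i]$ with squared modulus at most $P/(2k)$. A hub instructs the next cluster to send
$$\mathbf X=\sqrt{c_2P}\,(\mathbf I_{k\times M}+\mathbf A)\,[\mathbf I_M,\mathbf D],$$
where $\mathbf I_{k\times M}$ consists of the first $M$ columns of $\mathbf I_k$. The entries of $\mathbf A$ lie in $\kappa\sqrt{L/P}\,\mathbb Z[i]$, with $\|\mathbf A\|_F\le1/2$. Those of $\mathbf D$ lie in $\kappa P^{-1/2}\mathbb Z[i]$ and have modulus at most one. The constant $c_2(k,T)$ ensures $\|\mathbf X\|_F^2\le TP/2$.

For large $P$, clipping is inactive in good blocks. There (4) has norm $\mathcal O(P^{-1/2})$, so $\mathbf D$ is recovered without channel knowledge, whatever $\mathbf A$ is. With an outer code of relative distance $3\eta$, the matrices $\mathbf D$ provide a reliable bit pipe of rate
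$$(1-3\eta)M(T-M)\log P-\mathcal O(1).$$
Here and in the next two paragraphs, constants may also depend on $B$ and $\eta$.

In parallel with the pipe there is the memoryless channel from $\mathbf A$ to the first $M$ output columns $\mathbf Y'$, which does not involve $\mathbf D$. We apply (1) to the resulting line network of sources, hubs and destination, with uniform inputs and $\Xi=\mathcal H$. The first hub adds noise of variance $1$ to its observation. Each later hub keeps the pipe output unchanged and adds noise of variance $L$ to $\mathbf Y'$. The pipes cause no penalty. Clipping is a contraction and there are at most $L$ hubs, so (2) bounds the total penalty by $\mathcal O(1)$.

In a good block, $\mathbf G$ and the test channel output determine the source symbols or, after a hub, the matrix $\mathbf A$. We can thus bound the first term of (1) by Fano's inequality. If $\mathcal S$ contains only sources, this term is at least $(1-\eta)|\mathcal S|T\log P-\mathcal O(1)$. Otherwise the stretch after the last hub in $\mathcal S$ contributes the rate of the pipe plus $(1-\eta)kM\log^+(P/L)-\mathcal O(1)$. Since $\psi(\log P)\le kT\log P$, equal source rates with sum
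$$K=(1-3\eta)\psi(\log P)-\mathcal O(1)$$
are achievable.

For large $P$ we have $t_0=T$ and $e_0\le TP$. A station moves $\mathcal O(\log P)$ nats per block. Hence $t_1=\mathcal O(1)$ and $e_1=\mathcal O(P)$, with constants that do not depend on $B$. Lemma 1 gives $C_L\ge K/(T+\mathcal O(1/B))$. Let $P\to\infty$, and then $B\to\infty$ and $\eta\to0$. $\blacksquare$

**Proof of Theorem 4.** The upper bounds follow from Theorem 2, so we need a scheme for every $L$. Implied constants may depend on $T$ and $P$. Fix $0<\eta<1/8$, and put $a=1+P/2$ and $B=\lceil k^\eta\rceil$.

**The state:** If a cluster sends $\mathbf X$ in some block, the conjugate transposed rows $\mathbf y_j$ received by the next cluster are i.i.d. $\mathcal{CN}(0,\mathbf I+\mathbf X^H\mathbf X)$. Write this covariance as $a(\mathbf I+\boldsymbol\Delta)$, and call $\boldsymbol\Delta$ the *state* of the block.

Choose $p\in(0,1-1/a)$ and put $\omega=(1-p)a-1>0$. Let $w\ge0$ be a bounded function of compact support. To forward a block, $T$ *helper* relays send the rows of $\sqrt\omega\,\mathbf I_T$, and every other relay sends
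$$\sqrt{w(\|\mathbf y_j\|^2/a)/(k-T)}\ \mathbf y_j^H .$$
The next state has conditional mean
$$f_w(\boldsymbol\Delta)=\mathsf E\big[w(\|\mathbf u\|^2)\mathbf u\mathbf u^H\big]-p\mathbf I,\qquad\mathbf u\sim\mathcal{CN}(0,\mathbf I+\boldsymbol\Delta).\tag{7}$$
By Hoeffding's inequality it is within $\varepsilon=k^{-1/2}\log k$ of this mean in Frobenius norm, except with probability $e^{-\Omega(\log^2k)}$. Lemma 4 provides, for $\gamma=1$ and $\gamma=2$, a pair of weights whose two-hop mean map $F_\gamma$ fixes $\mathbf 0$ and has derivative $\gamma\,\mathrm{Id}$ there.

**Stretches:** At the start, $T$ antennas send the rows of $\mathbf X=\sqrt{a-1}\,\mathbf I+\mathbf U$, where $\mathbf U$ is upper triangular with real diagonal. Its $T^2$ real coordinates lie in $[-k^{-2\eta},k^{-2\eta}]$, on a grid of spacing $k^{2\eta-1/2}$. Each antenna chooses its own row. The map from $\mathbf U$ to the state is bi-Lipschitz near zero, since the Cholesky factorization is smooth.

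The relays alternate the two weights of $F_1$. On a ball of radius $\mathcal O(k^{-2\eta})$, the map $F_1$ changes distances by a factor $1+\mathcal O(k^{-2\eta})$. We have $Bk^{-2\eta}\to0$ and $B\varepsilon=o(k^{-2\eta})$. Induction over the at most $2B$ hops therefore shows, outside the exceptional events, that:

- the state remains $\mathcal O(k^{-2\eta})$;
- the composition of the mean maps is bi-Lipschitz with constants independent of $k$;
- the final state is within $\mathcal O(B\varepsilon)$ of its nominal value.

An unpaired last hop does no harm, as its mean map is a local diffeomorphism. Since $B\varepsilon=o(k^{2\eta-1/2})$, knowing the final state to accuracy $\mathcal O(\varepsilon)$ determines $\mathbf U$. The destination obtains this accuracy from the sample covariance of its $k$ rows.

**Stations:** A station cannot afford to collect $k$ rows. It reads the state in rounds, in the manner of a pipelined analog-to-digital converter. Put $F=F_2\circ F_1$. Choose a constant $\delta>0$ such that $3a\delta<\omega$ and such that, on the Frobenius ball of radius $\delta$,
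$$\tfrac32\|\boldsymbol\Delta-\boldsymbol\Delta'\|_F\le\|F(\boldsymbol\Delta)-F(\boldsymbol\Delta')\|_F\le\tfrac52\|\boldsymbol\Delta-\boldsymbol\Delta'\|_F.\tag{8}$$

Round $i$ begins with a state $\boldsymbol\Delta_i$ in this ball, and forwards the block over the four hops of $F$. Meanwhile, $\lceil\log^2k\rceil$ relays of its first cluster describe their rows to one relay of the second cluster. They use accuracy $1/k$, which takes $\mathcal O(\log k)$ nats each. That relay selects an estimate $\hat{\boldsymbol\Delta}_i$ from a fixed finite net of the ball. The error is at most $\delta/4$, except with probability $e^{-\Omega(\log^2k)}$.

Two further digital hops bring the estimate to the helpers of the fourth hop. These send the rows of $(\omega\mathbf I-aF(\hat{\boldsymbol\Delta}_i))^{1/2}$ instead of $\sqrt\omega\,\mathbf I$. Thus
$$\boldsymbol\Delta_{i+1}=F(\boldsymbol\Delta_i)-F(\hat{\boldsymbol\Delta}_i)+\mathcal O(\varepsilon),\tag{9}$$
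and by (8) the new state is again in the ball.

The station runs $R=\lceil2\log k\rceil$ rounds and passes the list of estimates along digitally. Consider two state sequences in the ball that satisfy (9) with this list. By (8), their distances obey $d_i\le\frac23d_{i+1}+\mathcal O(\varepsilon)$. Hence
$$d_0\le2\delta(2/3)^R+\mathcal O(\varepsilon)=\mathcal O(\varepsilon).$$
The list therefore determines $\mathbf U$.

**Rate:** Blocks fail independently, each with probability $o(1)$. We protect each row of $\mathbf U$ by an outer code of relative distance $\eta$. The relay holding the lists decodes the $T$ messages and hands them to $T$ relays of the next cluster, which start the next stretch. This gives $s=4R+1$ and
$$K\ge(1-\eta)(1/2-4\eta)T^2\log k-\mathcal O(1).$$

In a stretch, the energy of a block is $TP/2+o(1)$ outside the exceptional events, and it is always bounded. Hence $t_0=T$ and $e_0\le TP$ for large $k$. In a station $t_1,e_1=\mathcal O(\log^3k)$, so that $st_1/B$ and $se_1/B$ vanish. Lemma 1 gives $C_L\ge K/(T+o(1))$ for all $L$. Letting $\eta\to0$ completes the proof. $\blacksquare$

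## VIII. Conclusion

Whether a long Rayleigh fading chain needs resources that grow with its length depends on the coherence time. For $T\ge2n^5$, unit power and $n^2$ non-cooperating relays per cluster give linear capacity scaling at every distance. For $T\log(2+P\sqrt k)=o(n)$, linear scaling requires $kP=\Omega(nL)$.

We have not shown that $n^2$ relays are necessary at fixed power. The shortest coherence time that suffices at fixed power and polynomial cluster size also remains open. Our results place its order between $n/\log n$ and $n^5$.

## Appendix

**Lemma 3.** *Let $\boldsymbol\Sigma$ be a random positive semidefinite $T\times T$ matrix of rank at most $k$. Given $\boldsymbol\Sigma$, let $\mathbf Y$ consist of $k$ independent $\mathcal{CN}(0,\mathbf I+\boldsymbol\Sigma)$ vectors.*

*(a) If $\mathsf E\operatorname{Tr}\boldsymbol\Sigma\le TP$, then $I(\boldsymbol\Sigma;\mathbf Y)\le T^2(\log(2+P\sqrt k)+4)$.*

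*(b) There are integer-valued functions $x_1\ge\dots\ge x_T\ge0$ of $\boldsymbol\Sigma$ with $e^{x_1}\le1+\operatorname{Tr}\boldsymbol\Sigma$ and $x_i=\mathcal O(1)$ for $i>k$, such that for all $\theta>0$*
$$\log\det(\mathbf I+\theta\boldsymbol\Sigma)\le\sum_i\log(1+\theta e^{x_i})+\mathcal O(1),$$
$$I(\boldsymbol\Sigma;\mathbf Y)\le\mathsf E\sum_i(T+1-2i)x_i+T\log(1+\mathsf Ex_1)+\mathcal O(1).$$
*The constants depend only on $k$ and $T$.*

**Proof.** Put $\mathbf K=\mathbf I+\boldsymbol\Sigma$. For any discrete function $\xi$ of $\boldsymbol\Sigma$ and any positive definite matrices $\mathbf K_\xi$,
$$I(\boldsymbol\Sigma;\mathbf Y)\le H(\xi)+k\,\mathsf E\,D\big(\mathcal{CN}(0,\mathbf K)\,\|\,\mathcal{CN}(0,\mathbf K_\xi)\big),\tag{10}$$
where $H$ is entropy and $D$ is relative entropy. We also use that a non-negative integer variable of mean $\mu$ has entropy at most $1+\log(1+\mu)$.

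For (a), let $\xi$ list the integer parts of $\sqrt k$ times the $T^2$ real coordinates of $\boldsymbol\Sigma$. The absolute values of these coordinates sum to at most $T\operatorname{Tr}\boldsymbol\Sigma$. By concavity, $H(\xi)\le T^2\log(2e(2+P\sqrt k))$.

Let $\mathbf K_\xi\succeq\mathbf I$ be a fixed value of $\mathbf K$ consistent with $\xi$. The divergence in (10) is at most its symmetrized version,
$$\operatorname{Tr}\big[\mathbf K_\xi^{-1}(\mathbf K-\mathbf K_\xi)\mathbf K^{-1}(\mathbf K-\mathbf K_\xi)\big]\le\|\mathbf K-\mathbf K_\xi\|_F^2\le2T^2/k .$$
This proves (a). It bounds $C_{\rm nc}$, because the law of $\mathbf H\mathbf X+\mathbf Z$ depends on $\mathbf X$ only through $\mathbf X^H\mathbf X$.

For (b), apply the Cholesky factorization with diagonal pivoting. After a permutation of the coordinates,
$$\mathbf K=\boldsymbol\Lambda\operatorname{diag}(d_1,\dots,d_T)\boldsymbol\Lambda^H,\qquad1+\operatorname{Tr}\boldsymbol\Sigma\ge d_1\ge\dots\ge d_T\ge1 .$$
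Here $\boldsymbol\Lambda$ belongs to the set $\mathcal L$ of unit lower triangular matrices with entries of modulus at most one. Members of $\mathcal L$ and their inverses are bounded, so $d_i$ is within constant factors of the $i$th largest eigenvalue of $\mathbf K$. With $x_i=\lfloor\log d_i\rfloor$, all claims but the last follow.

Let $\mathbf D_x=\operatorname{diag}(e^{x_i})$ and $\mathcal N_x=\mathbf D_x^{1/2}\mathcal L\mathbf D_x^{-1/2}\subseteq\mathcal L$. The Lebesgue measure of $\mathcal N_x$ is a constant times
$$\prod_{j<i}e^{x_i-x_j}=\exp\Big(-\sum_i(T+1-2i)x_i\Big).$$
Choose a maximal family of disjoint sets $\boldsymbol\Lambda_\nu\mathcal N_x$ with $\boldsymbol\Lambda_\nu\in\mathcal L$. Left multiplication by a unit lower triangular matrix preserves the measure, and all these sets lie in one bounded set. The family therefore has $\mathcal O(\exp\sum_i(T+1-2i)x_i)$ members.

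By maximality, $\boldsymbol\Lambda=\boldsymbol\Lambda_\nu\mathbf N_1\mathbf N_2^{-1}$ for some $\nu$ and some $\mathbf N_1,\mathbf N_2\in\mathcal N_x$. The matrix $\mathbf D_x^{-1/2}\mathbf N_1\mathbf N_2^{-1}\mathbf D_x^{1/2}$ and its inverse are bounded. Hence $\mathbf K$ lies between two constant multiples of $\mathbf K_\xi=\boldsymbol\Lambda_\nu\mathbf D_x\boldsymbol\Lambda_\nu^H$, and the divergence in (10) is $\mathcal O(1)$. Let $\xi$ consist of the permutation, $x$ and $\nu$. Since $H(x)\le T(1+\log(1+\mathsf Ex_1))$, the last claim follows from (10). $\blacksquare$

**Lemma 4.** *For $0<p<1$ and $\gamma\ge1$ there are bounded weights $w_1,w_2\ge0$ of compact support with the following properties. The maps $f_{w_1},f_{w_2}$ in (7) are smooth local diffeomorphisms fixing $\mathbf 0$, and $f_{w_2}\circ f_{w_1}$ has derivative $\gamma\,\mathrm{Id}$ at $\mathbf 0$.*

**Proof.** Let $\mathbf u\sim\mathcal{CN}(0,\mathbf I_T)$ and $v=\|\mathbf u\|^2$. For any $\mu>0$ there is a weight with
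$$\mathsf E[w(v)v]=pT,\qquad\mathsf E[w(v)v^2]=pT\mu .$$
Indeed, a multiple of the indicator of $[z,2z]$ will do for a suitable $z$, by the intermediate value theorem. Such a weight gives $f_w(\mathbf 0)=\mathbf 0$.

The map $f_w$ is smooth near $\mathbf 0$. Differentiating the Gaussian density shows that its derivative there sends $\boldsymbol\Delta$ to
$$\mathsf E\big[w(v)\,\mathbf u\mathbf u^H(\mathbf u^H\boldsymbol\Delta\mathbf u-\operatorname{Tr}\boldsymbol\Delta)\big]=\frac{p\mu}{T+1}\big(\boldsymbol\Delta+(\operatorname{Tr}\boldsymbol\Delta)\mathbf I\big)-p(\operatorname{Tr}\boldsymbol\Delta)\mathbf I .$$
It thus multiplies traceless matrices by $p\mu/(T+1)$, and the identity by $p(\mu-T)$.

For $t\in(0,1]$ choose $\mu_1=T+t$ and $\mu_2=T+\gamma/(p^2t)$. All four multipliers are positive. The composition multiplies the identity by $\gamma$, and traceless matrices by
$$\frac{(T+t)(p^2T+\gamma/t)}{(T+1)^2}.$$
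This expression tends to infinity as $t\to0$. At $t=1$ it equals $(p^2T+\gamma)/(T+1)<\gamma$. It therefore equals $\gamma$ for some $t$. $\blacksquare$
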